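\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{Sinc transforms with convex spectrum\\ in linear time at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast sinc transforms based on the nonuniform fast Fourier transform have a cost that grows with the bandwidth. We show that this can be avoided. In every fixed dimension $d$, for every convex spectrum, every bandwidth and $L$ arbitrary nodes, the discrete sinc transform can be evaluated with $\mathcal O(L\,\eps^{-2(d-1)-\eta})$ operations of exact arithmetic, where $\eta>0$ is arbitrary. Here $\eps$ is the error in the spectral norm, relative to the norms of the Gram matrices of the nodes. For the tensor product sinc function, $\mathcal O(L\log^{10d}(1/\eps))$ operations suffice. The algorithm is a multilevel filter bank which discards all coefficients that are reached by too few nodes. Its error estimate rests on a decoupling inequality which we prove uniformly for all convex bodies, for exponents $2\le p\le 2d/(d-1)$.
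\medskip

\emph{Key words}: fast sinc transform, nonequispaced nodes, bandlimited functions, NNFFT, linear complexity, Macbeath regions, decoupling.
\smallskip

AMS \emph{Subject Classifications}: 65T50, 65Y20, 42B15, 94A20.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a \emph{convex body}, i.e., a compact convex set of volume $|\Omega|>0$. The \emph{sinc function with spectrum} $\Omega$ is
\[
\sinc_\Omega(x):=\frac1{|\Omega|}\int_\Omega \e^{2\pi\ii\,x\cdot\xi}\dd\xi,\qquad x\in\R^d .
\]
The cube $Q:=[-\frac12,\frac12]^d$ gives the product of the functions $\sin(\pi x_t)/(\pi x_t)$, and the disc gives the jinc function of optics. For a bandwidth $N>0$, arbitrary nodes $a_k,b_\ell\in\R^d$ and coefficients $c_k\in\mathbb C$, the \emph{discrete sinc transform} consists of the values
\begin{equation}\label{eq:transform}
h_\ell=\sum_{k=1}^{L_1}c_k\,\sinc_\Omega\big(N(b_\ell-a_k)\big),\qquad \ell=1,\dots,L_2 .
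\end{equation}
We write $h=S_{ba}c$ and $L:=L_1+L_2$. Such sums occur in bandlimited interpolation and in the reconstruction of images from nonequispaced Fourier data, see \cite{GLI,KP}.

The fast sinc transforms of Greengard, Lee and Inati \cite{GLI} and of Kircheis, Potts and Tasche \cite{KPT} replace the integral over $\Omega$ by a quadrature rule. Then they apply the nonuniform fast Fourier transform with nonequispaced spatial and frequency data (NNFFT) twice. For nodes in $Q$ and fixed accuracy, this approach takes $\mathcal O(N^d\log N+L)$ operations, so it is nearly linear only if the nodes are about as numerous as the Nyquist cells. For $d=1$, multipole and multilevel methods \cite{Boyd,LB} avoid the Fourier transform by separating the oscillating factor from the kernel. If the boundary of $\Omega$ is curved, the kernel oscillates in infinitely many directions. Directional and butterfly methods \cite{EY,Ying,BM} treat such kernels in nearly linear time on well-sampled curves and surfaces, but for arbitrary nodes their cost bounds again grow with $N$.

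We ask whether the bandwidth has to enter the cost at all. An approximation $\tilde S$ of $S_{ba}$ is said to have \emph{accuracy} $\eps$ if
\begin{equation}\label{eq:accuracy}
\|S_{ba}-\tilde S\|_2\le\eps\,\|S_{aa}\|_2^{1/2}\,\|S_{bb}\|_2^{1/2}.
\end{equation}
If the two node sets coincide, this is the relative error in the spectral norm, which is the quantity that matters in iterative solvers. Unlike a small entrywise error, it cannot be achieved by cutting off the kernel at a radius depending only on $\eps$. On a long oversampled grid, this would require a uniform approximation of $\one_\Omega$ by a continuous function. Thus interactions over all distances have to be taken into account.

We work in exact arithmetic. In the precomputation, which depends on the nodes but not on $c$, an \emph{elementary step} is one of the following:
\begin{itemize}
\item an arithmetic operation, a comparison, or a rounding;
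\item an evaluation of $\exp$, $\log$, or one of finitely many fixed window functions;
\item an access to a sparse array indexed by $\Z^d$;
\item a test whether a given parallelepiped meets $\Omega$.
\end{itemize}
For a fixed polytope or ellipsoid, the last test takes $\mathcal O(1)$ arithmetic operations and comparisons. Storing the sparse arrays in search trees costs a logarithmic factor, in the precomputation only.

\begin{theorem}\label{thm:main}
Let $d\in\mathbb N$ and $\eta>0$. For every convex body $\Omega\subset\R^d$, every $N>0$, all nodes $a_k,b_\ell\in\R^d$ and every $\eps\in(0,\frac12]$, there is a matrix $\tilde S$ with \eqref{eq:accuracy} which can be applied to a vector with
\[
\mathcal O\big(L\,\eps^{-2(d-1)-\eta}\big)
\]
additions and multiplications. For $\Omega=Q$, the bound can be replaced by $\mathcal O(L\log^{10d}(1/\eps))$. In both cases, the precomputation is deterministic and takes the same order of elementary steps. The constants depend only on $d$ and $\eta$.
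\end{theorem}

For fixed $d$ and $\eps$ the cost is $\mathcal O(L)$, which is optimal. We know of no earlier nearly linear bound for arbitrary nodes and bandwidths in the norm \eqref{eq:accuracy}, even for the disc. The theorem is a complexity result: the constants are large, and the dependence on $\eps$ has not been optimized.

The paper is organized as follows. In Section~\ref{sec:alg} we describe the method, see Algorithm~\ref{alg}. It zooms repeatedly into the boundary of $\Omega$, in the spirit of Fefferman's decomposition of the disc multiplier \cite{Fef} and of directional multilevel methods \cite{EY}. On each level it keeps only those coefficients that are reached by many nodes. In Section~\ref{sec:error} we estimate the error of this pruning by means of an $\ell_p$ inequality for a single level. Section~\ref{sec:dec} contains the decoupling theorem which yields this inequality for every convex body. In Section~\ref{sec:trees} we construct the filters and prove Theorem~\ref{thm:main}. In Section~\ref{sec:nnfft} we show that the NNFFT is a sinc transform for the disc at high accuracy. This indicates that the polylogarithmic dependence on $1/\eps$ does not extend from the cube to the disc.

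Throughout, $\B_r$ is the closed Euclidean ball of radius $r$ about $0$, and $\check\omega(x):=\int\omega(\xi)\,\e^{2\pi\ii x\cdot\xi}\dd\xi$. The \emph{spectrum} of a function is the support of its Fourier transform. Positive constants $C,c$ depend only on $d$ and on fixed exponents.

\section{Fast sinc transform with a filter tree}\label{sec:alg}

By John's theorem, $\Omega=\xi_0+T\Omega_0$ with an invertible matrix $T$, where $\Omega_0\subset\frac14Q$ and $|\Omega_0|\ge c$. We regard $\xi_0$ and $T$ as part of the description of $\Omega$. Since $\sinc_\Omega(Nx)=\e^{2\pi\ii Nx\cdot\xi_0}\sinc_{\Omega_0}(NT^\top x)$, we can transform the nodes, split off two unitary diagonal matrices, and assume that
\[
N=1,\qquad \Omega\subset\tfrac14Q,\qquad|\Omega|\ge c .
\]
The cube is normalized to $\frac14Q$. From now on, the bandwidth does not occur.

Fix $\chi:\R\to[0,1]$ in the Gevrey class of order $2$ with $\chi=1$ on $[-\frac18,\frac18]$ and support in $[-\frac14,\frac14]$, and put $\chi_0(\xi):=\prod_t\chi(\xi_t)$. Then $|\check\chi_0(x)|\le C\e^{-c\sqrt{|x|}}$. For $u\in\ell_2(\Z^d)$ let $\hat u(\xi):=\sum_nu(n)\,\e^{-2\pi\ii n\cdot\xi}$. An operator on $\ell_2(\Z^d)$ has the \emph{symbol} $s$ if it multiplies $\hat u$ by $s$ on $Q$. We denote by $P[K]$ the operator with symbol $\one_K\chi_0^2$.

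As in the NNFFT, the data are first spread onto a grid, by the matrix $U_a(n,k):=\check\chi_0(n-a_k)$. We have $\widehat{U_ac}(\xi)=\chi_0(\xi)\sum_kc_k\,\e^{-2\pi\ii a_k\cdot\xi}$ on $Q$, and therefore
\begin{equation}\label{eq:factor}
S_{ba}=|\Omega|^{-1}\,U_b^*\,P[\Omega]\,U_a .
\end{equation}
Let $\kappa_a$ be the largest number of nodes $a_k$ in a cube $n+[0,1)^d$, $n\in\Z^d$. The absolute column sums of $U_a$ are at most $C$, and its absolute row sums are at most $C\kappa_a$. Hence $\|U_a\|_2^2\le C\kappa_a$ by Schur's test. Moreover, some cube of side $1/d$ contains at least $\kappa_a/d^d$ nodes, and the corresponding entries of $S_{aa}$ have real part at least $\cos\frac\pi4$. Thus
\begin{equation}\label{eq:kappa}
c\,\kappa_a\le\|S_{aa}\|_2\le C\,\kappa_a .
\end{equation}

Next we split $P[\Omega]$ recursively. In a tree with root $o$, we write $|\tau|$ for the depth of the vertex $\tau$, and $\theta\prec\tau$ if $\theta$ is a child of $\tau$.

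\begin{definition}\label{def:tree}
Let $1\le q<\infty$, $\frac2p+\frac1q=1$, and $D,\Lambda\ge1$. A \emph{filter tree} for $\Omega$ is a rooted tree in which every vertex $\tau$ has finitely many children and carries operators $P_\tau,G_\tau$ on $\ell_2(\Z^d)$. Every vertex $\theta\ne o$ also carries an operator $W_\theta$ and an invertible matrix $A_\theta\in\R^{d\times d}$ with $\|A_\theta\|_2\le\Lambda$. We require $P_o=P[\Omega]$ and the following properties.
\begin{itemize}
\item[(T1)] For all $\tau$, we have $\|P_\tau\|_2\le1$, $\sum_{\theta\prec\tau}W_\theta^*W_\theta\le I$, and
\[
P_\tau=G_\tau+\sum_{\theta\prec\tau}W_\theta^*P_\theta W_\theta .
\]
\item[(T2)] For all $\tau$ and all finitely supported sequences $g_\theta$,
\[
\Big\|\sum_{\theta\prec\tau}W_\theta^*g_\theta\Big\|_p\le D\,\Big(\sum_{\theta\prec\tau}|\det A_\theta|^{1/q}\,\|g_\theta\|_p^2\Big)^{1/2}.
\]
\item[(T3)] The tuples $(G_\tau,(W_\theta,A_\theta)_{\theta\prec\tau})$ are taken from a finite list. The entries $G_\tau(n',n)$ and $W_\theta(n',n)$ decay faster than any power of $|n'-n|$ and $|n'-A_\theta^\top n|$, respectively.
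\end{itemize}
\end{definition}

Constants denoted by $C'$ may also depend on the list in (T3). Put $\eps_j:=2^{-j}\eps$, and let $1\le m_0\le m_1\le\dots$ be \emph{truncation parameters}. We obtain $\tilde U_a$, $\tilde G_\tau$ and $\tilde W_\theta$ by deleting the entries with $|n-a_k|>m_0$, $|n'-n|>m_{|\tau|}$ and $|n'-A_\theta^\top n|>m_{|\theta|}$, respectively. Let $\|\cdot\|_{\mathrm S}$ be the supremum of all absolute row and column sums, which dominates the operator norm on every $\ell_p$. We choose the $m_j$ such that $\|U_a-\tilde U_a\|_2\le\eps\sqrt{\kappa_a}$, likewise for $b$, and
\begin{equation}\label{eq:trunc}
\|G_\tau-\tilde G_\tau\|_{\mathrm S}\le\eps_j,\qquad
\sum_{\theta\prec\tau}\big(1+|\det A_\theta|^{-1/(2q)}\big)\,\|W_\theta-\tilde W_\theta\|_{\mathrm S}\le\eps_{j+1}
\end{equation}
for $|\tau|=j$. Then (T2) holds for the $\tilde W_\theta$ with $D+1$ in place of $D$. By (T3), we can take $m_j=C'\eps_j^{-\gamma}$ for any fixed $\gamma>0$. If the decay in (T3) is of the form $C'\e^{-\sqrt{|x|}/C'}$, we can take $m_j=C'\log^2(1/\eps_j)$.

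Let $\Lambda'\ge1$ bound all $\|A_\theta^{-1}\|_2$ in the list. Let $V_\tau$ be the product of the numbers $|\det A_\theta|$ along the path from $o$ to $\tau$, with $V_o=1$. We define thresholds and radii by
\begin{equation}\label{eq:param}
\begin{aligned}
\Gamma&:=2^d(D+1)^2, &\delta_j&:=(\eps_j^2\,\Gamma^{-j})^q,\\
r_0&:=m_0+\sqrt d,\qquad & r_j&:=\Lambda r_{j-1}+4\sqrt d\,\Lambda\Lambda'm_j .
\end{aligned}
\end{equation}
Note that $r_j\le C'(j+1)\Lambda^jm_j$. In the following algorithm, the measures $\mu'_\tau$ and $\mu_\tau$ on $\Z^d$ count the nodes that reach the grid of $\tau$, before and after pruning.

\begin{algorithm}[Fast sinc transform]\label{alg}\mbox{}

\emph{Input}: A filter tree for $\Omega$, $\eps\in(0,\frac12]$, nodes $a_k,b_\ell$, coefficients $c_k$.
\begin{itemize}
\item[0.] Precomputation. Put $\mu'_o(\{n\}):=\#\{k:\lfloor a_k\rfloor=n\}$. Starting at the root, treat a vertex $\tau$ of depth $j$ as follows.
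\begin{itemize}
\item[(i)] Form the \emph{active set} $H_\tau^a:=\{n\in\Z^d:\ V_\tau\,\mu'_\tau(n+\B_{r_j})>\delta_j\}$.
\item[(ii)] Let $\mu_\tau$ be the restriction of $\mu'_\tau$ to $H^a_\tau+\B_{r_j}$.
\item[(iii)] For $\theta\prec\tau$, let $\mu'_\theta$ be the image of $\mu_\tau$ under $n\mapsto\lfloor A_\theta^\top n\rfloor$.
\end{itemize}
If $H^a_\tau$ is empty, then so are the active sets of all descendants, which are not visited. Compute the sets $H^b_\tau$ from the nodes $b_\ell$ in the same way.
\item[1.] Compute $u_o:=\one_{H^a_o}\tilde U_ac$ and, by increasing depth, $u_\theta:=\one_{H^a_\theta}\tilde W_\theta u_\tau$ for $\theta\prec\tau$.
\item[2.] By decreasing depth, compute $y_\tau:=\one_{H^b_\tau}\big(\tilde G_\tau u_\tau+\sum_{\theta\prec\tau}\tilde W_\theta^*y_\theta\big)$.
\end{itemize}

\emph{Output}: $\tilde Sc:=|\Omega|^{-1}\tilde U_b^*y_o$, the approximate values of \eqref{eq:transform}.
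\end{algorithm}

\section{Error estimates for the fast sinc transform}\label{sec:error}

We consider one node set and omit the label $a$. Define
\[
X'_o:=\tilde U,\qquad X_\tau:=\one_{H_\tau}X'_\tau,\qquad X'_\theta:=\tilde W_\theta X_\tau\quad(\theta\prec\tau),
\]
so that $u_\tau=X_\tau c$. The following lemma shows that a coefficient which is reached by few nodes has little influence. It is a discrete relative of the refined decoupling inequality of Guth, Iosevich, Ou and Wang \cite{GIOW}. The use of that inequality for weighted $L_2$ estimates in terms of densities on tubes is due to Carbery, Iliopoulou and Wang \cite{CIW}.

\begin{lemma}\label{lem:weights}
For every $j\ge0$ and all finitely supported sequences $g_\tau$, $|\tau|=j$, there are weights $w_\tau:\Z^d\to[0,\infty)$ such that
\begin{align}
\Big\|\sum_{|\tau|=j}(X'_\tau)^*g_\tau\Big\|_2^2&\le C\kappa\,\Gamma^j\sum_{|\tau|=j}\sum_nw_\tau(n)\,|g_\tau(n)|^2,\label{eq:wa}\\
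\sum_{n\in E}w_\tau(n)^q&\le V_\tau\,\mu'_\tau(E+\B_{r_j})\qquad\text{for all }E\subset\Z^d.\label{eq:wb}
\end{align}
\end{lemma}

\begin{proof}
Let $C_1$ and $C_1\kappa$ bound the absolute column and row sums of $\tilde U$, and put $w_o(n):=(C_1\kappa)^{-1}\sum_k|\tilde U(n,k)|\le1$. The Cauchy--Schwarz inequality gives \eqref{eq:wa} for $j=0$ with $C=C_1^2$. Further,
\[
\sum_{E}w_o^q\le\sum_Ew_o\le\#\{k:\dist(a_k,E)\le m_0\}\le\mu'_o(E+\B_{r_0}).
\]

Now let $j\ge1$, and let $g_\theta$, $|\theta|=j$, be given. For $|\tau|=j-1$ put $g_\tau:=\one_{H_\tau}\sum_{\theta\prec\tau}\tilde W^*_\theta g_\theta$. Then $\sum_\theta(X'_\theta)^*g_\theta=\sum_\tau(X'_\tau)^*g_\tau$. The induction hypothesis provides weights $w_\tau$, which we may set to zero outside $H_\tau$. Applying \eqref{eq:wb} to $E\cap H_\tau$, we see that it then holds with $\mu_\tau$ in place of $\mu'_\tau$.

Fix $\tau$, and partition $\Z^d$ into blocks $F$ by half-open cubes of side $2\Lambda'm_j$. For $\theta\prec\tau$ let $F_\theta:=\Z^d\cap(A_\theta^\top F+\B_{m_j})$. A point $n'$ belongs to $F_\theta$ for at most $2^d$ blocks $F$, since these blocks meet the ball of radius $\Lambda'm_j$ about $A_\theta^{-\top}n'$. On $F$, the sequence $g_\tau$ depends only on the restrictions of the $g_\theta$ to $F_\theta$. H\"older's inequality and (T2) for the truncated operators give
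\[
\sum_Fw_\tau|g_\tau|^2\le(D+1)^2\sum_{\theta\prec\tau}\|w_\tau\|_{\ell_q(F)}\,|\det A_\theta|^{1/q}\,\|g_\theta\|^2_{\ell_p(F_\theta)} .
\]
By the duality of $\ell_{p/2}$ and $\ell_q$, the summand on the right equals $\sum_n w_{F,\theta}(n)|g_\theta(n)|^2$ for some $w_{F,\theta}\ge0$ which is supported in $F_\theta$ and satisfies
\[
\sum_nw_{F,\theta}(n)^q\le|\det A_\theta|\sum_Fw_\tau^q .
\]
Put $w_\theta:=\max_Fw_{F,\theta}$. Since $\sum_Fw_{F,\theta}\le2^dw_\theta$, we obtain \eqref{eq:wa} on level $j$ with the same $C$.

To prove \eqref{eq:wb}, let $E^*$ be the union of the blocks $F$ with $F_\theta\cap E\neq\emptyset$. Then
\[
\sum_Ew_\theta^q\le|\det A_\theta|\sum_{E^*}w_\tau^q\le V_\theta\,\mu_\tau(E^*+\B_{r_{j-1}}).
\]
For $n\in E^*+\B_{r_{j-1}}$, the distance of $\lfloor A_\theta^\top n\rfloor$ from $E$ is at most
\[
\Lambda r_{j-1}+2\sqrt d\,\Lambda\Lambda'm_j+m_j+\sqrt d\le r_j .
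\]
Hence $\mu_\tau(E^*+\B_{r_{j-1}})\le\mu'_\theta(E+\B_{r_j})$.
\end{proof}

\begin{theorem}\label{thm:general}
Let a filter tree for $\Omega$ be given, and assume that
\[
\Sigma:=\sum_{j\ge0}r_{j+1}^{3d}\sum_{|\tau|=j}\min\{1,V_\tau/\delta_j\}<\infty .
\]
Then Algorithm~\ref{alg} has accuracy $C\eps$ in the sense of \eqref{eq:accuracy}. Apart from identifying the filters of the active vertices, Step~0 takes at most $C'L\Sigma$ elementary steps. The remaining steps take at most $C'L\Sigma$ additions and multiplications.
\end{theorem}

\begin{proof}
The measure $\mu'_\tau$ has integer values and total mass at most $L$. Hence, for $|\tau|=j$, we have $\sum_n\mu'_\tau(n+\B_{r_j})\le Cr_j^dL$, and each $n\in H_\tau$ contributes at least $\max\{1,\delta_j/V_\tau\}$ to this sum. Therefore
\[
\#H_\tau\le Cr_j^d\,L\,\min\{1,V_\tau/\delta_j\}.
\]
Also $H_\tau=\emptyset$ if $V_\tau/\delta_j\le1/L$, so only finitely many vertices are visited. The support of $\mu_\tau$ has at most $Cr_j^d\,\#H_\tau$ points, and each of them affects at most $Cr_{j+1}^d$ grid points of a child. The columns of $\tilde W_\theta$ and the rows of $\tilde G_\tau$ have at most $Cr_{j+1}^d$ nonzero entries. Thus the work for $\tau$ and the edges to its children is at most $C'r_{j+1}^{2d}(\#H^a_\tau+\#H^b_\tau)$. The spreading and the initialization at the root cost at most $Cr_0^{2d}L$. This proves the cost bounds.

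Let $X_j$ and $X_j'$ be the operators obtained by stacking all $X_\tau$ and $X'_\tau$ of depth $j$. Let $P_j,G_j,\tilde G_j$ be the corresponding block diagonal operators, and let $W_j,\tilde W_j$ be the maps from level $j-1$ to level $j$. By (T1) and \eqref{eq:trunc}, $\|W_j\|_2\le1$ and $\|W_j-\tilde W_j\|_2\le\eps_j$. Hence $\|X_j\|_2\le(1+\eps_j)\|X_{j-1}\|_2$, and $\|X_j\|_2\le C\sqrt\kappa$ for all $j$.

We apply Lemma~\ref{lem:weights} to sequences $g_\tau$ which vanish on $H_\tau$. For $n\notin H_\tau$, inequality \eqref{eq:wb} with $E=\{n\}$ gives $w_\tau(n)\le\delta_j^{1/q}=\eps_j^2\Gamma^{-j}$. By \eqref{eq:wa} and duality, $\|X'_j-X_j\|_2\le C\eps_j\sqrt\kappa$. Consequently,
\[
\|X_0-U\|_2\le C\eps\sqrt\kappa,\qquad\|X_{j+1}-W_{j+1}X_j\|_2\le C\eps_{j}\sqrt\kappa .
\]
Put $R_j:=(X^b_j)^*P_jX^a_j$. Since $P_j=G_j+W_{j+1}^*P_{j+1}W_{j+1}$ and $\|P_j\|_2\le1$, we obtain
\begin{align*}
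\|U_b^*P_oU_a-R_0\|_2&\le C\eps\sqrt{\kappa_a\kappa_b},\\
\|R_j-R_{j+1}-(X^b_j)^*\tilde G_jX^a_j\|_2&\le C\eps_j\sqrt{\kappa_a\kappa_b}.
\end{align*}
The algorithm computes $\tilde S=|\Omega|^{-1}\sum_j(X_j^b)^*\tilde G_jX_j^a$, and $R_j=0$ for large $j$. Summing over $j$ and using \eqref{eq:factor} and \eqref{eq:kappa} yields the error estimate.
\end{proof}

\section{Decoupling for convex bodies}\label{sec:dec}

To make $\Sigma$ finite, we need (T2) with a small constant $D$. Let $K\subset\R^d$ be a convex body and $x$ an interior point. We put
\[
M(x)=M_K(x):=(K-x)\cap(x-K),\qquad M^t(x):=x+tM(x),\quad t\ge0 .
\]
The sets $M^t(x)$ are the \emph{Macbeath regions} of $K$. A finite family of interior points $x_i$ is \emph{separated} if the sets $M^{1/100}(x_i)$ are pairwise disjoint. The following facts are classical, cf.~\cite{ELR,BL}.

\begin{lemma}\label{lem:mac}\mbox{}
\begin{itemize}
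\item[(i)] If $y\in M^t(x)$ and $t<1$, then $(1-t)M(x)\subset M(y)\subset(1+t)M(x)$.
\item[(ii)] If $M^{1/100}(x)$ meets $M^{1/100}(y)$, then $M^t(x)\subset M^{1/40+1.1t}(y)$ for all $t\ge0$.
\item[(iii)] In a separated family, each $M^{1/3}(x_i)$ meets at most $C$ of the sets $M^{1/3}(x_k)$.
\item[(iv)] If $M^1(x)\subset K'\subset K$ for a convex body $K'$, then $M_{K'}(x)=M_K(x)$.
\item[(v)] If $u\cdot(\xi-x)\le t$ for all $\xi\in K$, then $|u\cdot w|\le t$ for all $w\in M(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $y=x+tz$ with $z\in M(x)$. The two inclusions in (i) follow from
\[
y\pm(1-t)w=t(x+z)+(1-t)(x\pm w),\qquad x\pm\frac w{1+t}=\frac{y\pm w}{1+t}+\frac{t(x-z)}{1+t}.
\]
If $M^s(x)$ meets $M^s(y)$ and $s<1$, we apply (i) to a common point and obtain
\[
M(x)\subset\tfrac{1+s}{1-s}\,M(y),\qquad x\in y+\tfrac{2s}{1-s}\,M(y).
\]
For $s=\frac1{100}$ this gives (ii). For $s=\frac13$ it shows that, for the indices $k$ in (iii), the disjoint sets $M^{1/100}(x_k)$ lie in $M^2(x_i)$ and have volume at least $200^{-d}|M(x_i)|$. This gives (iii). Statements (iv) and (v) follow from the definition.
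\end{proof}

The next lemma replaces the multilinear restriction theorem of Bennett, Carbery and Tao \cite{BCT} and needs no smoothness. Its proof iterates the Loomis--Whitney inequality, as in the arguments of Guth \cite{Guth} and Bejenaru \cite{Bej}. We fix a function $\phi$ with spectrum in $\B_1$, integral $1$, and
\[
c\,(1+|x|)^{-d-1}\le\phi(x)\le C\,(1+|x|)^{-d-1}.
\]
It is obtained by convolving $(1+|x|)^{-d-1}$ with a nonnegative bandlimited Schwartz function. Put $\phi_\rho:=\rho^{-d}\phi(\cdot/\rho)$. Comparison with the Poisson kernel shows that $\phi_\rho*\phi_{\rho'}\le C\phi_{\rho'}$ for $\rho\le\rho'$.

\begin{lemma}\label{lem:multi}
Let $d\ge2$, $\frac1d\le s\le\frac1{d-1}$ and $\eta>0$. There is $\lambda=\lambda(d,\eta)\in(0,1)$ with the following property. Let $R\ge1$, let $u_1,\dots,u_d$ be unit vectors with $|\det(u_1,\dots,u_d)|\ge\Delta>0$, and let $F_k\ge0$ be Schwartz functions with spectrum in
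\[
\{\zeta\in\R^d:\ |u_k\cdot\zeta|\le\lambda\Delta|\zeta|+400/R\}.
\]
Then $I(\rho):=\int\prod_{k=1}^d(F_k*\phi_\rho)^s\dd x$ satisfies $I(\rho)\le C\Delta^{-C_2}R^\eta I(R)$ for $1\le\rho\le R$, where $C_2$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $T$ be the matrix with rows $u_k$. Then $\|T\|_2\le\sqrt d$ and $\|T^{-1}\|_2\le d/\Delta$. We replace $F_k$ by $F_k(T^\top\cdot)$. By the two-sided bound for $\phi$, this changes each $I(\rho)$ by at most a constant times a power of $\Delta^{-1}$ which depends only on $d$. The spectrum of $F_k$ now lies in $\{|\zeta_k|\le\lambda'|\zeta|+400/R\}$ with $\lambda':=d\lambda$, and we assume $\lambda'<1$.

Suppose that $\rho':=\rho/\lambda'\le R$. The function $\Phi_k:=F_k*\phi_\rho$ has spectrum in $\{|\zeta_k|\le401/\rho'\}$. So it is reproduced by convolution in the variable $x_k$ with a fixed Schwartz function dilated by $\rho'$. On a cube $Y$ with side $\rho'$ and center $z$, this gives
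\[
\Phi_k(x)\le\Psi_k(x):=\frac C{\rho'}\int_\R\Phi_k(x_1,\dots,x_{k-1},t,x_{k+1},\dots,x_d)\Big(1+\frac{|t-z_k|}{\rho'}\Big)^{-d-1}\dd t .
\]
The function $\Psi_k$ does not depend on $x_k$. By the inequalities of Jensen and Loomis--Whitney, the mean of $\prod_k\Psi_k^s$ over $Y$ is at most the product of the $s$th powers of the means of the $\Psi_k$. For every $y\in Y$, the mean of $\Psi_k$ is at most $C(\Phi_k*\phi_{\rho'})(y)\le C(F_k*\phi_{\rho'})(y)$. Summing over a tiling by cubes $Y$, we obtain $I(\rho)\le C_3I(\rho/\lambda')$, where $C_3$ depends only on $d$.

After at most $\log R/\log(1/\lambda')$ such steps we reach a scale $\rho\in(\lambda'R,R]$, where $\phi_\rho\le C(\lambda')^{-d}\phi_R$. It remains to choose $\lambda$ such that $C_3\le(\lambda')^{-\eta}$.
\end{proof}

For smooth hypersurfaces with positive definite second fundamental form, the analogue of the following theorem was proved by Bourgain \cite{Bou}, and in a larger range of $p$ by Bourgain and Demeter \cite{BD}. For general convex curves see \cite{SZ,Roy}, and for smooth surfaces in $\R^3$ see \cite{LY}. We have not found the statement for arbitrary convex bodies in the literature. Like \cite{Bou}, we use the broad--narrow method of Bourgain and Guth \cite{BG}.

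\begin{theorem}\label{thm:dec}
Let $2\le p<\infty$ with $p(d-1)\le2d$, and let $\sigma>0$. There is $C=C(d,p,\sigma)$ with the following property. Let $K\subset\R^d$ be any convex body, let $(x_i)$ be a separated family with $|M(x_i)|\ge v|K|$ for some $v>0$, and let $f_i$ be Schwartz functions with spectrum in $M^{1/4}(x_i)$. Then
\begin{equation}\label{eq:dec}
\Big\|\sum_if_i\Big\|_p\le Cv^{-\sigma}\Big(\sum_i\|f_i\|_p^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $v\le1$, since otherwise the family is empty. For $d=1$, the family has at most $C\log(2/v)$ members, and \eqref{eq:dec} follows from the Cauchy--Schwarz inequality. Let $d\ge2$ and assume the theorem in dimension $d-1$.

Call $\sigma>0$ \emph{admissible} if the assertion holds for this $\sigma$ in dimension $d$. There are at most $C/v$ points $x_i$, so $\frac12$ is admissible. We show that, for admissible $\sigma$ and all $\eta>0$ and $\nu\in(0,\frac12]$, inequality \eqref{eq:dec} holds with the factor
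\begin{equation}\label{eq:boot}
C\,(v\nu)^{-\eta}\big(\nu^{-C_0}+(\nu/v)^\sigma\big)
\end{equation}
in place of $Cv^{-\sigma}$, where $C_0$ depends only on $d$. The choice $\nu=\frac12v^{\sigma/(C_0+\sigma)}$ then shows that every exponent greater than $C_0\sigma/(C_0+\sigma)$ is admissible. Hence the infimum of the admissible exponents is $0$, as required. Since $\eta$ is arbitrary, we may ignore logarithmic factors and replace $\eta$ by a fixed multiple in the proof of \eqref{eq:boot}. We write $f:=\sum_if_i$ and $\mathcal N:=(\sum_i\|f_i\|_p^2)^{1/2}$.

\emph{Step 1: Reductions.} By a smooth partition of unity adapted to the John ellipsoid of $M(x_i)$, we split $f_i$ into at most $C$ functions of norm at most $C\|f_i\|_p$, each with spectrum in $y+\frac1{400}M(x_i)\subset M^{1/200}(y)$ for some $y\in M^{1/4}(x_i)$. By Lemma~\ref{lem:mac}(i), $|M(y)|\ge cv|K|$ and $M^{1/100}(y)\subset M^{1/3}(x_i)$. By (iii), the points $y$ can be divided into at most $C$ separated families. Thus we may assume that $f_i$ has spectrum in $M^{1/200}(x_i)$.

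The statement is affine invariant, so we assume $\B_{1/d}\subset K\subset\B_1$. Let $t_i:=\dist(x_i,\partial K)$, and let $u_i$ be the unit vector from $x_i$ towards a nearest boundary point. Then $\B_{t_i}\subset M(x_i)$ and $u_i\cdot(\xi-x_i)\le t_i$ on $K$. By (v), $t_i\ge cv$. At most $C\nu^{-d}$ points have $t_i>\nu$, and their contribution is covered by the first term in \eqref{eq:boot}. The others fall into at most $C\log(2/v)$ dyadic classes. So we may assume that $t/2<t_i\le t$ for all $i$, where $cv\le t\le\nu$.

\emph{Step 2: Grouping.} Let $K_+:=K+\B_\nu$ and $M_+:=M_{K_+}$. Choose a maximal subfamily $(y_\alpha)$ of $(x_i)$ which is separated in $K_+$. Assign each $i$ to a group $\alpha$ for which $M_+^{1/100}(x_i)$ meets $M_+^{1/100}(y_\alpha)$. There are at most $C\nu^{-d}$ groups, and $v_\alpha:=|M_+(y_\alpha)|$ satisfies $c\nu^d\le v_\alpha\le C\nu$.

By (ii), the body $K\cap M_+^2(y_\alpha)$ contains $M^1(x_i)$ for all $i$ in the group $\alpha$. Its volume is at most $2^dv_\alpha$. By (iv) and the admissibility of $\sigma$, every subset $E$ of the group $\alpha$ satisfies
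\begin{equation}\label{eq:group}
\Big\|\sum_{i\in E}f_i\Big\|_p\le C\,(v_\alpha/v)^\sigma\Big(\sum_{i\in E}\|f_i\|_p^2\Big)^{1/2}.
\end{equation}
Put $\Delta:=\nu^{d-1}$, and take $\lambda$ from Lemma~\ref{lem:multi}. We partition the unit sphere into cells of diameter at most $\lambda\Delta$, and split each group into subgroups $\beta$ according to the cell of $u_i$. This can be done with $J\le C\nu^{-d^2}$ subgroups in total. Let $f_\alpha$ and $f_\beta$ be the corresponding sums of the $f_i$, and let $u_\beta$ be one of the vectors $u_i$ of $\beta$.

Fix a Schwartz function $\psi$ with spectrum in $\B_1$ and $|\psi|\ge1$ on $Q$. Put $\rho:=100/\nu$ and $\psi_z:=\psi(\cdot/\rho-z)$ for $z\in\Z^d$. Then $1\le\sum_z|\psi_z|^p\le C$. Let $n_z:=\max_\beta\|\psi_zf_\beta\|_p$, and call $\beta$ \emph{significant} for $z$ if $\|\psi_zf_\beta\|_p\ge n_z/J$. We select significant vectors $u_\beta$ one after another, each at distance at least $\nu$ from the span of the previous ones. Either we find $d$ of them, whose determinant is at least $\Delta$ in modulus, or there is a unit vector $e$ with $|u_\beta\cdot e|\le\nu$ for all significant $\beta$. We call $z$ \emph{broad} in the first case and \emph{narrow} in the second.

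\emph{Step 3: Broad points.} Let $\beta_1,\dots,\beta_d$ be the selected subgroups. All spectra lie in $\B_2$, so Bernstein's inequality gives
\[
\|\psi_zf\|_p\le Jn_z\le J^2\prod_k\|\psi_zf_{\beta_k}\|_p^{1/d}\le CJ^2\prod_k\|\psi_zf_{\beta_k}\|_2^{1/d}.
\]
With $F_k:=|f_{\beta_k}|^2$ we have $\|\psi_zf_{\beta_k}\|_2^2\le C\rho^d\,(F_k*\phi_\rho)(y)$ for all $y\in\rho(z+Q)$. Hence
\[
\sum_{z\text{ broad}}\|\psi_zf\|_p^p\le CJ^{2p+d}\rho^{dp/2}\max I(\rho),
\]
where $I$ is formed with $s=p/(2d)$ and the maximum runs over the selected $d$-tuples.

Put $R:=200/t\ge\rho$. If $\xi$ lies in the spectrum of $f_i$, then $u_i\cdot(\xi'-\xi)\le2t$ for all $\xi'\in K$. Thus any two points $\xi,\xi'$ in the spectrum of $f_\beta$ satisfy $|u_\beta\cdot(\xi-\xi')|\le\lambda\Delta|\xi-\xi'|+400/R$, and Lemma~\ref{lem:multi} applies. Since $M^{1/200}(x_i)+\B_{t/400}\subset M^{1/100}(x_i)$, the spectra of different $f_i$ have distance greater than $1/R$. Therefore $F_k*\phi_R=\sum_{i\in\beta_k}|f_i|^2*\phi_R$, and $\|F_k*\phi_R\|_{p/2}\le\mathcal N^2$. H\"older's inequality yields $I(R)\le\mathcal N^p$. Using $R\le C/v$ and $2\le p\le4$, we obtain
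\begin{equation}\label{eq:broad}
\Big(\sum_{z\text{ broad}}\|\psi_zf\|_p^p\Big)^{1/p}\le Cv^{-\eta}\nu^{-C_0}\,\mathcal N .
\end{equation}

\emph{Step 4: Narrow points.} Fix a narrow $z$, and let $\mathcal A$ be the set of groups which contain a significant subgroup. Put $g_\alpha:=\psi_zf_\alpha$. Then
\begin{equation}\label{eq:rest}
\|\psi_zf\|_p\le n_z+\Big\|\sum_{\alpha\in\mathcal A}g_\alpha\Big\|_p .
\end{equation}
By (ii) and $\B_\nu\subset M_+(y_\alpha)$, the spectrum of $g_\alpha$ lies in $M_+^{1/20}(y_\alpha)$.

Let $\pr$ be the orthogonal projection onto $e^\perp$, and put $K_*:=\pr K_+$ and $M_*:=M_{K_*}$. Clearly $\pr M_+(y)\subset M_*(\pr y)$. Each $\alpha\in\mathcal A$ contains an index $i$ with $|u_i\cdot e|\le\nu$. The vector $u':=\pr u_i$ satisfies $|u'|\ge\frac12$ and $u'\cdot(\xi-x_i)\le5\nu$ on $K_+$. Since $y_\alpha\in M^1_+(x_i)$, statement (v) gives $u'\cdot(\xi-y_\alpha)\le10\nu$ on $K_+$. Applying (v) in $K_*$, we see that the $(d-1)$-dimensional volumes satisfy
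\begin{equation}\label{eq:projvol}
c\nu^{d-1}\le|M_*(\pr y_\alpha)|\le C\nu,\qquad\alpha\in\mathcal A .
\end{equation}

As in Step 2, choose a maximal subfamily $(\zeta_l)$ of $(\pr y_\alpha)_{\alpha\in\mathcal A}$ which is separated in $K_*$, and partition $\mathcal A$ into the corresponding sets $\mathcal A_l$. By (ii), the spectrum of $g^{(l)}:=\sum_{\alpha\in\mathcal A_l}g_\alpha$ is projected into $M_*^{1/4}(\zeta_l)$. We apply the theorem in dimension $d-1$ on each hyperplane parallel to $e^\perp$ and integrate in the direction $e$, using Minkowski's inequality in $L_{p/2}$. This gives
\[
\Big\|\sum_{\alpha\in\mathcal A}g_\alpha\Big\|_p\le C\nu^{-\eta}\Big(\sum_l\|g^{(l)}\|_p^2\Big)^{1/2}.
\]
By \eqref{eq:projvol}, the body $K_l:=\{\xi\in K_+:\pr\xi\in M_*^2(\zeta_l)\}$ has volume at most $C\nu$. By (ii), it contains $M^1_+(y_\alpha)$ for all $\alpha\in\mathcal A_l$. By (iv), these $y_\alpha$ are separated in $K_l$, and $|M_{K_l}(y_\alpha)|=v_\alpha\ge c\,(v_\alpha/\nu)\,|K_l|$. We sort them into at most $C\log(1/\nu)$ classes according to the dyadic size of $v_\alpha$, and use the admissibility of $\sigma$ in $K_l$ for each class. The result is
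\begin{equation}\label{eq:narrow}
\Big\|\sum_{\alpha\in\mathcal A}g_\alpha\Big\|_p\le C\nu^{-2\eta}\Big(\sum_\alpha(\nu/v_\alpha)^{2\sigma}\,\|\psi_zf_\alpha\|_p^2\Big)^{1/2}.
\end{equation}
The sum on the right runs over all groups and no longer involves $e$.

Now we take the $\ell_p$ norm over all narrow $z$. By \eqref{eq:rest}, \eqref{eq:narrow}, Minkowski's inequality and \eqref{eq:group},
\begin{align*}
\Big(\sum_{z\text{ narrow}}\|\psi_zf\|_p^p\Big)^{1/p}
&\le C\Big(\sum_\beta\|f_\beta\|_p^2\Big)^{1/2}+C\nu^{-2\eta}\Big(\sum_\alpha(\nu/v_\alpha)^{2\sigma}\|f_\alpha\|_p^2\Big)^{1/2}\\
&\le C\nu^{-2\eta}\,(\nu/v)^\sigma\,\mathcal N .
\end{align*}
Together with \eqref{eq:broad}, this proves \eqref{eq:boot}.
\end{proof}

\section{Filter trees for convex spectra and for the cube}\label{sec:trees}

We first describe a single filter. We use the Plancherel--P\'olya inequality: if $f$ has spectrum in $Q$, then $\|f(y+\cdot)\|_{\ell_p(\Z^d)}\le C\|f\|_{L_p(\R^d)}$ for all $y\in\R^d$ and $1\le p\le\infty$.

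\begin{lemma}\label{lem:filter}
Let $x\in\R^d$, let $A\in\R^{d\times d}$ be invertible, and let $\omega$ be a real smooth function with support in $\frac12Q\cap(x+\frac14AQ)$. Define $W$ by
\[
\widehat{Wu}(\xi):=|\det A|^{1/2}\,(\omega\hat u)(x+A\xi),\qquad\xi\in Q .
\]
Then $W^*W$ has the symbol $\omega^2$, and $W^*P[A^{-1}(K-x)]\,W$ has the symbol $\one_K\omega^2$ for every convex set $K$. With the window function $\varphi:=(\omega(x+A\,\cdot))^\vee$, the entries of $W$ are
\begin{equation}\label{eq:entries}
W(n',n)=|\det A|^{1/2}\,\e^{-2\pi\ii n\cdot x}\,\varphi(n'-A^\top n).
\end{equation}
For finitely supported $g$, the sequence $W^*g$ is the restriction to $\Z^d$ of a Schwartz function $f$ whose spectrum lies in the support of $\omega$, and
\[
\|f\|_p\le C\,\|\check\omega\|_1\,|\det A|^{1/2-1/p}\,\|g\|_p,\qquad1\le p\le\infty .
\]
\end{lemma}

\begin{proof}
The symbols follow from Parseval's identity and the substitution $\xi\mapsto x+A\xi$, since $\chi_0=1$ on $\frac14Q$. Computing Fourier coefficients gives \eqref{eq:entries}. Thus we can take
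\[
f(y)=|\det A|^{1/2}\,\e^{2\pi\ii y\cdot x}\sum_{n'}g(n')\,\overline{\varphi(n'-A^\top y)} .
\]
We have $\|\varphi\|_1=\|\check\omega\|_1$, and $\sum_{n'}|\varphi(n'-y)|\le C\|\varphi\|_1$ by the Plancherel--P\'olya inequality. This gives the estimate for $p=1$ and $p=\infty$, and interpolation gives the other cases.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $d\ge2$, $\gamma\in(0,1]$ and $\nu\in(0,\frac12]$. Every convex body $\Omega\subset\frac14Q$ has a filter tree with $q=d$, $\Lambda\le C$, $D\le C\nu^{-\gamma/(4d)}$ and
\begin{equation}\label{eq:dets}
|\det A_\theta|\ge c\nu^d,\qquad\sum_{\theta\prec\tau}|\det A_\theta|\le C\nu,
\end{equation}
where $C,c$ do not depend on $\nu$. The list in {\normalfont(T3)} depends only on $d$ and $\nu$. The filters of a vertex are identified in $C'$ elementary steps.
\end{lemma}

\begin{proof}
Each vertex $\tau$ will carry an affine image $\Omega_\tau$ of $\Omega$, with $\Omega_o:=\Omega$ and $P_\tau:=P[\Omega_\tau]$. Fix a subdivision of $Q$ into closed cubes of diameter at most $\nu$, and let $\Pi$ be the convex hull of those which meet $\Omega_\tau$. There are finitely many possibilities for $\Pi$, and $\Pi$ is identified by $C'$ tests whether a parallelepiped meets $\Omega$. All filters of $\tau$ will depend only on $\Pi$. If $\Pi$ is empty, then $P_\tau=0$, and $\tau$ is a leaf with $G_\tau:=0$.

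Otherwise, let $Z:=\{\xi\in\Pi:\dist(\xi,\partial\Pi)\le\nu\}$. We have $\Omega_\tau\cap Q\subset\Pi\subset\Omega_\tau+\B_\nu$. If $\xi\in\Pi\setminus Z$, then $\xi+\B_\nu\subset\Omega_\tau+\B_\nu$, and so $\xi\in\Omega_\tau$ by convexity. Hence
\begin{equation}\label{eq:agree}
\one_{\Omega_\tau}=\one_\Pi\quad\text{on }Q\setminus Z .
\end{equation}

We use the Macbeath regions of $K:=\Pi+\B_\nu$. The children of $\tau$ correspond to a maximal separated family of points $x_\theta\in Z$. By Lemma~\ref{lem:mac}(ii), the sets $M^{1/40}(x_\theta)$ cover $Z$. By John's theorem, there are matrices $A_\theta$ with $M(x_\theta)\subset A_\theta Q\subset d\,M(x_\theta)$. In particular $\|A_\theta\|_2\le C$. We have $\B_\nu\subset M(x_\theta)$. By Lemma~\ref{lem:mac}(v), the disjoint sets $M^{1/100}(x_\theta)$ lie in $\{\xi\in K:\dist(\xi,\partial K)\le4\nu\}$, which has volume at most $C\nu$. This proves \eqref{eq:dets}.

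Let $\beta_\theta$ be the convolution of the indicator function of $M^{1/8}(x_\theta)$ with a smooth probability density which is supported in $\frac1{16}M(x_\theta)$ and bounded by $C/|M(x_\theta)|$. Then $\beta_\theta=1$ on $M^{1/16}(x_\theta)$, and $\beta_\theta$ is supported in $M^{1/4}(x_\theta)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\check\beta_\theta\|_1\le C$. We order the children and put
\[
\omega_\theta:=\chi_0\,\sin\big(\tfrac\pi2\beta_\theta\big)\prod_{\theta'<\theta}\cos\big(\tfrac\pi2\beta_{\theta'}\big).
\]
By Lemma~\ref{lem:mac}(iii), at most $C$ of the cosine factors differ from $1$ somewhere on the support of $\beta_\theta$. The norm $\|\check\omega\|_1$ is submultiplicative, so the power series of sine and cosine give $\|\check\omega_\theta\|_1\le C$. Moreover,
\begin{equation}\label{eq:partition}
\chi_0^2-\sum_\theta\omega_\theta^2=\chi_0^2\prod_\theta\cos^2\big(\tfrac\pi2\beta_\theta\big)
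\end{equation}
is nonnegative and vanishes in a neighborhood of $Z$.

Let $W_\theta$ be the operator of Lemma~\ref{lem:filter} for $x_\theta$, $A_\theta$, $\omega_\theta$, and put $\Omega_\theta:=A_\theta^{-1}(\Omega_\tau-x_\theta)$. As the symbol of $G_\tau$ we take the product of $\one_\Pi$ and \eqref{eq:partition}. It is smooth and supported in $\frac12Q$. Now (T1) and (T3) follow from Lemma~\ref{lem:filter} and \eqref{eq:agree}.

For $q=d$ we have $p=2d/(d-1)$. Let $f_\theta$ be the function of Lemma~\ref{lem:filter} that belongs to $g_\theta$. The Plancherel--P\'olya inequality and Theorem~\ref{thm:dec}, with $v=c\nu^d$ and $\sigma=\gamma/(4d^2)$, give
\[
\Big\|\sum_\theta W_\theta^*g_\theta\Big\|_p\le C\Big\|\sum_\theta f_\theta\Big\|_p\le C\nu^{-\gamma/(4d)}\Big(\sum_\theta|\det A_\theta|^{1-2/p}\,\|g_\theta\|_p^2\Big)^{1/2}.
\]
Since $1-\frac2p=\frac1q$, this is (T2).
\end{proof}

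For the cube, we treat one coordinate at a time. Then the number of vertices grows only polynomially with the depth.

\begin{lemma}\label{lem:cube}
For $\nu\in(0,\frac14]$, the cube $\frac14Q$ has a filter tree with $q=1$, $\Lambda=1$ and $D\le C\nu^{-1/4}$. It has at most $C(j+1)^{d-1}$ vertices of depth $j$, and these satisfy $V_\tau\le\nu^{j-d}$. The decay in {\normalfont(T3)} is of the form $C'\e^{-\sqrt{|x|}/C'}$.
\end{lemma}

\begin{proof}
We start in one variable. Let $J$ be $J_0:=[-\frac18,\frac18]$ or one of the half-lines $(-\infty,0]$ and $[0,\infty)$. For an endpoint $x$ of $J$, the set $(J-x)/\nu$ agrees on $[-\frac12,\frac12]$ with one of these half-lines, which we call $J_x$. Put $\beta_x(\xi):=\chi(2(\xi-x)/\nu)$. Let $W_x$ be the operator of Lemma~\ref{lem:filter} with $A=\nu$ and $\omega=\chi\sin(\frac\pi2\beta_x)$, and let $T_J$ have the symbol $s_J:=\one_J\,\chi\prod_x\cos(\frac\pi2\beta_x)$. Then
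\begin{equation}\label{eq:oned}
P[J]=T_J^*T_J+\sum_xW_x^*\,P[J_x]\,W_x,\qquad T_J^*T_J+\sum_xW_x^*W_x\le I .
\end{equation}
The functions $\omega$ and $s_J$ belong to the Gevrey class of order $2$, which gives the stated decay. Lemma~\ref{lem:filter} yields $\|W_x^*g\|_\infty\le C\nu^{1/2}\|g\|_\infty$. Since $\|s_J\|_2\le1$ and $\|s_J'\|_2\le C\nu^{-1/2}$, the Fourier coefficients of $s_J$ have $\ell_1$ norm at most $C\nu^{-1/4}$. To see this, split the sum at $|n|=\nu^{-1/2}$ and use the Cauchy--Schwarz inequality. Hence $\|T_J^*g\|_\infty\le C\nu^{-1/4}\|g\|_\infty$.

In $d$ variables, we use the operators
\[
P_\tau=I^{\otimes(t-1)}\otimes P[J]\otimes P[J_0]^{\otimes(d-t)},\qquad1\le t\le d,
\]
starting with $t=1$ and $J=J_0$, and apply \eqref{eq:oned} to the $t$th factor. An edge with the filter $W_x$ replaces $J$ by $J_x$, and its matrix $A_\theta$ scales the $t$th coordinate by $\nu$. The edge with the filter $T_J$ has $A_\theta=I$ and leads to $t+1$ and $J_0$. For $t=d$ it leads to a leaf with $P_\tau=G_\tau=I$. At all other vertices, $G_\tau=0$.

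Then (T1) and (T3) hold. Each vertex has at most three children, so the two $\ell_\infty$ estimates give (T2). A path from the root contains at most $d$ edges with a filter $T_J$. It is determined by their number, the numbers of the other edges in each coordinate, and at most $d$ choices of an endpoint. This gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:general}, applied with $\eps/C$ in place of $\eps$, it suffices to estimate $\Sigma$.

For the cube, we use Lemma~\ref{lem:cube}. Here $\Gamma\le C\nu^{-1/2}$, and we fix $\nu$ so small that $4\Gamma\nu\le\frac12$. Then $V_\tau/\delta_j\le\nu^{-d}\eps^{-2}2^{-j}$ for $|\tau|=j$. With $m_j=C'\log^2(1/\eps_j)$ we have $r_{j+1}\le C'(j+\log(1/\eps))^3$. Hence
\[
\Sigma\le C'\sum_{j\ge0}\big(j+\log(1/\eps)\big)^{10d-1}\min\{1,\eps^{-2}2^{-j}\}\le C'\log^{10d}(1/\eps).
\]
This also settles the case $d=1$, where every convex body is an interval.

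For a general convex body and $d\ge2$, we use Lemma~\ref{lem:tree} with $\gamma:=\min\{1,\eta/(3d+2)\}$ and take $m_j=C'\eps_j^{-\gamma}$. Put $s:=(d-1+\gamma)/d\le1$. By \eqref{eq:dets},
\[
\sum_{\theta\prec\tau}|\det A_\theta|^s\le(c\nu^d)^{s-1}\,C\nu\le C\nu^\gamma,\qquad\text{and hence}\qquad\sum_{|\tau|=j}V_\tau^s\le(C\nu^\gamma)^j .
\]
Since $\Gamma\le C\nu^{-\gamma/(2d)}$, we obtain from \eqref{eq:param} that
\[
\delta_j^{-s}\le\eps^{-2(d-1+\gamma)}\,(C\nu^{-\gamma/2})^j,\qquad r_{j+1}\le C'C^j\eps^{-\gamma}.
\]
In these estimates $C$ does not depend on $\nu$. With $\min\{1,x\}\le x^s$, we arrive at
\[
\Sigma\le C'\,\eps^{-2(d-1)-(3d+2)\gamma}\sum_{j\ge0}(C\nu^{\gamma/2})^j .
\]
We fix $\nu=\nu(d,\eta)$ such that $C\nu^{\gamma/2}\le\frac12$. Then $\Sigma\le C'\eps^{-2(d-1)-\eta}$. The list in (T3) does not depend on $\Omega$, so $C'$ depends only on $d$ and $\eta$.
\end{proof}

\section{Relation to the NNFFT}\label{sec:nnfft}

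In \cite{GLI,KPT}, the sinc transform is reduced to the NNFFT, that is, to the evaluation of
\begin{equation}\label{eq:nnfft}
\sum_{k=1}^Lf_k\,\e^{-2\pi\ii Nv_kx_\ell},\qquad v_k,x_\ell\in[-\tfrac12,\tfrac12],\quad\ell=1,\dots,L .
\end{equation}
For the disc, the classical Fresnel approximation gives a reduction in the opposite direction.

\begin{theorem}\label{thm:converse}
Let $N\ge1$ and $\delta\in(0,1)$. The sums \eqref{eq:nnfft} can be computed with error at most $\delta\sum_k|f_k|$ from one sinc transform for the unit disc in $\R^2$, with $3L$ nodes and accuracy $\eps=c\,\delta^{5/2}N^{-3}L^{-1}$, and $\mathcal O(L)$ further elementary steps.
\end{theorem}

\begin{proof}
For the unit disc and $r=|x|\ge1$, the asymptotics of the Bessel function $J_1$ give
\[
\sinc_\Omega(x)=\frac{J_1(2\pi r)}{\pi r}=\pi^{-2}r^{-3/2}\Big(\cos\big(2\pi r-\tfrac{3\pi}4\big)+\mathcal O(r^{-1})\Big).
\]
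For an integer $R\ge N^2$ and $t\in\{\frac38,\frac18\}$, put $a_k:=(0,\sqrt{RN}\,v_k)$ and $b_{\ell,t}:=(R+t,\sqrt{RN}\,x_\ell)$. Then $|b_{\ell,t}-a_k|=R+t+\frac N2(x_\ell-v_k)^2+\mathcal O(N^2/R)$, and hence
\[
\pi^2R^{3/2}\big(\sinc_\Omega(b_{\ell,3/8}-a_k)+\ii\,\sinc_\Omega(b_{\ell,1/8}-a_k)\big)=\e^{\pi\ii N(x_\ell-v_k)^2}+\mathcal O(N^2/R).
\]
We use the coefficients $c_k:=f_k\,\e^{-\pi\ii Nv_k^2}$, combine the outputs as on the left, and multiply by $\e^{-\pi\ii Nx_\ell^2}$. Since $\|S_{aa}\|_2\le L$ and $\|S_{bb}\|_2\le2L$, we obtain \eqref{eq:nnfft} with error at most $C(N^2/R+R^{3/2}\eps L)\sum_k|f_k|$. It remains to choose $R$ as a sufficiently large multiple of $\lceil N^2/\delta\rceil$, and then $c$ sufficiently small.
\end{proof}

Thus a bound $\mathcal O(L\log^{C}(1/\eps))$ for the disc would give an NNFFT with $\mathcal O(L\log^C(LN/\delta))$ operations. Bringmann et al.\ \cite[Section~10]{BKM} showed that, under the Orthogonal Vectors hypothesis, the nonequispaced Fourier transform cannot be computed in time $L^{2-\gamma}\log^{\mathcal O(1)}(LN/\delta)$ for any $\gamma>0$. Under that hypothesis, and for algorithms which work with polylogarithmically many digits, the second bound of Theorem~\ref{thm:main} therefore does not extend to the disc. The optimal dependence on $\eps$ for curved spectra remains open.

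\begin{thebibliography}{99}
\bibitem{BL} I.~B\'ar\'any and D.~G.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem{Bej} I.~Bejenaru. The multilinear restriction estimate: a short proof and a refinement. \emph{Math. Res. Lett.} 24, 2017.
\bibitem{BCT} J.~Bennett, A.~Carbery, and T.~Tao. On the multilinear restriction and Kakeya conjectures. \emph{Acta Math.} 196, 2006.
\bibitem{BM} S.~B\"orm and J.~M.~Melenk. Approximation of the high-frequency Helmholtz kernel by nested directional interpolation. arXiv:1510.07189.
\bibitem{Bou} J.~Bourgain. Moment inequalities for trigonometric polynomials with spectrum in curved hypersurfaces. \emph{Israel J. Math.} 193, 2013.
\bibitem{BD} J.~Bourgain and C.~Demeter. The proof of the $l^2$ decoupling conjecture. \emph{Ann. of Math.} 182, 2015.
\bibitem{BG} J.~Bourgain and L.~Guth. Bounds on oscillatory integral operators based on multilinear estimates. \emph{Geom. Funct. Anal.} 21, 2011.
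\bibitem{Boyd} J.~P.~Boyd. Multipole expansions and pseudospectral cardinal functions: a new generalization of the fast Fourier transform. \emph{J. Comput. Phys.} 103, 1992.
\bibitem{BKM} K.~Bringmann, M.~Kapralov, M.~Makarov, V.~Nakos, A.~Yagudin, and A.~Zandieh. Traversing the FFT computation tree for dimension-independent sparse Fourier transforms. arXiv:2107.07347.
\bibitem{CIW} A.~Carbery, M.~Iliopoulou, and H.~Wang. Some sharp inequalities of Mizohata--Takeuchi-type. \emph{Rev. Mat. Iberoam.} 40, 2024.
\bibitem{EY} B.~Engquist and L.~Ying. Fast directional multilevel algorithms for oscillatory kernels. \emph{SIAM J. Sci. Comput.} 29, 2007.
\bibitem{ELR} G.~Ewald, D.~G.~Larman, and C.~A.~Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17, 1970.
\bibitem{Fef} C.~Fefferman. A note on spherical summation multipliers. \emph{Israel J. Math.} 15, 1973.
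\bibitem{GLI} L.~Greengard, J.-Y.~Lee, and S.~Inati. The fast sinc transform and image reconstruction from nonuniform samples in $k$-space. \emph{Commun. Appl. Math. Comput. Sci.} 1, 2006.
\bibitem{Guth} L.~Guth. A short proof of the multilinear Kakeya inequality. \emph{Math. Proc. Cambridge Philos. Soc.} 158, 2015.
\bibitem{GIOW} L.~Guth, A.~Iosevich, Y.~Ou, and H.~Wang. On Falconer's distance set problem in the plane. \emph{Invent. Math.} 219, 2020.
\bibitem{KP} M.~Kircheis and D.~Potts. Fast and direct inversion methods for the multivariate nonequispaced fast Fourier transform. arXiv:2302.00414.
\bibitem{KPT} M.~Kircheis, D.~Potts, and M.~Tasche. Nonuniform fast Fourier transforms with nonequispaced spatial and frequency data and fast sinc transforms. arXiv:2107.02671.
\bibitem{LY} J.~Li and T.~Yang. Decoupling for smooth surfaces in $\R^3$. Preprint, 2021.
\bibitem{LB} O.~E.~Livne and A.~E.~Brandt. MuST: The multilevel sinc transform. \emph{SIAM J. Sci. Comput.} 33, 2011.
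\bibitem{Roy} H.~Roy. Uniform decoupling for convex curves. Preprint, 2025.
\bibitem{SZ} A.~Seeger and S.~Ziesler. Riesz means associated with convex domains in the plane. \emph{Math. Z.} 236, 2001.
\bibitem{Ying} L.~Ying. Sparse Fourier transform via butterfly algorithm. \emph{SIAM J. Sci. Comput.} 31, 2009.
\end{thebibliography}

\end{document}
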